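# Relaxed State Constraints as Joint Chance Constraints for Elliptic PDEs with Infinite-Dimensional Random Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract** Kouri, Staudigl and Surowiec relax an almost sure pointwise state constraint to a bound on a smooth, convex expected penalty $\Phi$. We ask what this bound says about the probability $V$ that the state violates the constraint anywhere. We treat linear elliptic Dirichlet problems in two and three dimensions whose diffusion coefficient is generated by infinitely many bounded independent random variables, with densities bounded above and below. The control set is bounded, the penalty grows at least like a power, and the obstacle is Hölder continuous, negative on the boundary, and has a nonzero maximum. If the modes of the coefficient approximate smooth functions at an algebraic rate, then $\Phi$ and $V$ agree up to a power of $\log(e/V)$, uniformly in the control. The convex relaxed feasible set therefore lies between two joint chance-constrained sets whose risk levels differ by a logarithmic factor. In general the logarithm cannot be removed, and with finitely many random variables the comparison can fail by a power. For a strongly convex objective with bounded stochastic gradients and a feasible, binding state constraint, $2N$ PDE solves yield a control with expected violation probability $O(N^{-1}\log^\beta N)$. For large $N$, its expected cost is at most the chance-constrained optimum at risk level $1/(N\log^\beta N)$.

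**Keywords** Optimization under Uncertainty · PDE-Constrained Optimization · State Constraints · Probability Constraints · Random Coefficients · Stochastic Approximation

**Mathematics Subject Classification (2020)** 49M41, 35R60, 60E15, 90C15, 90C25

## 1 Introduction

In this paper, we compare two ways of weakening the state constraint $u_{\boldsymbol\xi}(z)\ge\psi$ a.e./a.s. Here $z$ is a deterministic control, $u_{\boldsymbol\xi}(z)$ solves an elliptic PDE on a domain $D$ with random inputs $\boldsymbol\xi$, and $\psi$ is an obstacle. The first is the joint chance constraint with risk level $p$,

$$V(z)\triangleq\mathbb P\big(u_{\boldsymbol\xi}(z)(x)<\psi(x)\text{ for some }x\in D\big)\le p. \tag{1.1}$$

The second is the relaxation of Kouri, Staudigl and Surowiec [18],

$$\Phi(z)\triangleq\mathbb E\big[F(\psi-u_{\boldsymbol\xi}(z))\big]\le\varepsilon,\qquad F(v)\triangleq\int_D\varphi(v(x))\,dx, \tag{1.2}$$

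where the penalty $\varphi$ is smooth, convex, and vanishes exactly on $(-\infty,0]$.

The constraint (1.2) is always convex, and it is proposed in [18] as a tractable substitute for (1.1). The link given there is Markov's inequality, $\mathbb P(F\ge c)\le\Phi(z)/c$. This controls violations of a prescribed size, but gives no bound on $V(z)=\mathbb P(F>0)$. Indeed, without noise, $V(z)=1$ whenever $\Phi(z)>0$. It is therefore natural to ask: *does (1.2) enforce a joint chance constraint, and at which risk level?*

We show that, for a sufficiently rich random diffusion coefficient, the risk level is $\varepsilon$ itself up to logarithms. Under Assumption 1 below, and for modes that are algebraically complete in the sense of Definition 1, Theorem 1 gives

$$c\,\frac{V(z)}{\log^\beta(e/V(z))}\le\Phi(z)\le C\,V(z)\qquad\text{for all admissible }z. \tag{1.3}$$

This covers affine and log-affine cosine expansions with uniform random variables and algebraically decaying amplitudes. No Slater point, random source term, or convex dependence on the noise is required.

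The content of (1.3) is that violations cannot be mostly shallow. The argument has three steps.

1. Using laminated perturbations and unique continuation, we show that an interior point value of a nonzero state has a Hessian of infinite rank with respect to the coefficient.
2. It follows that, outside a very small event, at every interior point some random variable both influences the state and is free to move in either direction.
3. Moving this one variable turns a shallow violation into a deep one, at a controlled cost in probability.

Penalty relaxations of almost sure state constraints are analyzed in [2, 9, 11, 18], with emphasis on consistency and optimality conditions. Joint chance state constraints are treated directly in [7, 15, 24]. The convexity theory in [7, 15] relies on a state that is jointly affine in the control and the noise, which fails for random diffusion. Taylor approximations for high-dimensional random parameters are developed in [5].

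Safe convex approximations of chance constraints are studied in [22]. The results closest in spirit to ours are those of Blanchet, Jorritsma and Zwart [3] and of Deo and Murthy [6]. They prove that the conditional value-at-risk approximation is asymptotically optimal as $p\downarrow0$ for light-tailed noise. Their decisions and noise are finite-dimensional, and their arguments use scaling properties of unbounded tails. Here the noise is bounded, and (1.3) is false in general for finite-dimensional noise (Proposition 2). We are not aware of an earlier estimate of the type (1.3).

Several tools are borrowed. The laminate expansion in step 1 comes from small-amplitude homogenization [1, 23]. Integrating over one influential variable, as in step 3, also underlies preintegration [12], where monotonicity in a fixed variable is used. Steps 1 and 2 replace such a hypothesis.

Section 2 fixes the model. Section 3 proves (1.3) and examines its sharpness. Section 4 compares the optimal values under (1.1) and (1.2), and Section 5 derives chance-constraint guarantees for a stochastic gradient method.

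## 2 Notation and PDE Description

Let $\mathcal Z\triangleq L^2(D)$, with norm $\|\cdot\|$, and let $Y\triangleq[-1,1]^{\mathbb N}$. We write $|\cdot|$ for the Euclidean norm and $t_+\triangleq\max\{t,0\}$. The constants $c,C>0$ depend only on the data and may change from line to line.

The random input is $\boldsymbol\xi=(\boldsymbol y,\boldsymbol\zeta)$, where $\boldsymbol y$ takes values in $Y$. For $\xi=(y,\zeta)$, the state $u=u_\xi(z)\in H_0^1(D)$ solves

$$-\nabla\cdot(\kappa\nabla u)=B(\zeta)z+f(\zeta),\qquad \kappa=\Lambda(a_y),\qquad a_y\triangleq a_0+\sum_{i\ge1}y_i\rho_i. \tag{2.1}$$

The following assumption is in force throughout.

**Assumption 1**

1. *$D\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded connected Lipschitz domain. The set $\mathcal Z_{\rm ad}\subset\mathcal Z$ is nonempty, closed, bounded and convex.*
2. *$\boldsymbol\zeta,\boldsymbol y_1,\boldsymbol y_2,\dots$ are independent. Each $\boldsymbol y_i$ has a density on $[-1,1]$ with values in $[1/R,R]$, for a fixed $R$.*
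3. *$a_0$ and the modes $\rho_i$ are Lipschitz on $\overline D$, with $\sum_i\|\rho_i\|_{C^{0,1}}<\infty$. On an open interval containing all values $a_y(x)$, the function $\Lambda$ is $C^3$ and positive, and $\Lambda'$ does not vanish.*
4. *$f(\zeta)\in\mathcal Z$ and $B(\zeta)\in\mathrm{Lin}(\mathcal Z,\mathcal Z)$ are measurable and uniformly bounded in $\zeta$.*
5. *$\psi$ is Hölder continuous on $\overline D$, $\psi<0$ on $\partial D$, and $\max_{\overline D}\psi\ne0$.*
6. *$\varphi$ is convex, has a Lipschitz derivative, and vanishes on $(-\infty,0]$. For some $q\ge2$, it satisfies $\varphi(t)\ge ct^q$ on $[0,1]$.*

Item 6 holds for $\varphi(t)=t_+^2$ and, with $q=3$, for the penalty in [18, Ex. 1]. For $v\in\mathbb R^m$, put $\rho\cdot v\triangleq\sum_{i\le m}v_i\rho_i$.

**Definition 1 (Complete Modes)** The modes are *complete* if the uniform closure of their span contains $C_c^\infty(D)$. They are *algebraically complete* if there are $\nu\in\mathbb N$ and $C$ such that, for all $b\in C_c^\infty(D)$ and $m\in\mathbb N$, some $v\in\mathbb R^m$ satisfies

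$$\|b-\rho\cdot v\|_\infty\le Cm^{-1/\nu}\|b\|_{C^\nu},\qquad |v|\le Cm^\nu\|b\|_{C^\nu}. \tag{2.2}$$

*Example 1* Let $D\subset(0,1)^n$. Let $\rho_i$ be the $i$th tensor-product cosine, ordered by frequency, multiplied by $ci^{-r}$ with $r>1+1/n$. The $i$th cosine coefficient of $b\in C_c^\infty(D)$ is at most $Ci^{-\nu/n}\|b\|_{C^\nu}$ in modulus. Truncating the cosine series gives (2.2) for any integer $\nu\ge\max\{2n,r+1\}$. One may take $\Lambda=\exp$, or $\Lambda(a)=a$ if all $a_y$ are positive.

The set $\mathcal A\triangleq\{a_y:y\in Y\}$ is compact in $C(\overline D)$ and bounded in $C^{0,1}(\overline D)$. Let $\mathcal G\subset L^2(D)$ be a closed ball containing all right-hand sides of (2.1) with $z\in\mathcal Z_{\rm ad}$. Write $A_a\triangleq-\nabla\cdot(\Lambda(a)\nabla\,\cdot\,)$ and $u(a,g)\triangleq A_a^{-1}g$.

By [17, Thm. 0.5], there is $s\in(3,6)$ for which $-\Delta:W_0^{1,s}(D)\to W^{-1,s}(D)$ is an isomorphism. Set $X\triangleq W^{1,s}_0(D)$, and fix $\alpha\in(0,1-n/s]$ with $\psi\in C^\alpha(\overline D)$. Then $X\hookrightarrow C^\alpha(\overline D)$. With $s'=s/(s-1)$, the embeddings $W_0^{1,s'}(D)\hookrightarrow L^2(D)\hookrightarrow W^{-1,s}(D)$ are compact.

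**Lemma 1** *For $a\in\mathcal A$, the operators $A_a:X\to W^{-1,s}(D)$ have uniformly bounded inverses. The map $a\mapsto u(a,g)\in X$ is $C^3$ on a neighborhood of $\mathcal A$ in $C(\overline D)$. It and its first three derivatives are bounded uniformly on $\mathcal A\times\mathcal G$.*

*Proof* For $h\in W^{-1,s}(D)$, the solution $w\in H_0^1(D)$ of $A_aw=h$ satisfies
$$-\Delta w=\kappa^{-1}(h+\nabla\kappa\cdot\nabla w).$$
Since $\kappa$ is uniformly Lipschitz and uniformly positive, the energy estimate bounds the right-hand side in $W^{-1,s}(D)$ by $C\|h\|_{W^{-1,s}}$. This proves the first claim. The others follow because $a\mapsto A_a$ is $C^3$, with bounded derivatives on $\mathcal A$, and operator inversion is smooth. ∎

We record the consequences needed below. Set

$$\theta(z,\xi)\triangleq\psi-u_\xi(z),\qquad M(z,\xi)\triangleq\max_{\overline D}\theta(z,\xi),$$

so that $V(z)=\mathbb P(M(z,\boldsymbol\xi)>0)$. For fixed $g\in\mathcal G$, let $U_x(y)\triangleq u(a_y,g)(x)$ and $\partial_i\triangleq\partial/\partial y_i$. By Lemma 1, there is $L\ge1$ such that

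$$|\partial_iU_x|\le L\|\rho_i\|_\infty,\qquad|\partial_i^2U_x|\le L,\qquad|\partial_iU_x-\partial_iU_{x'}|\le L|x-x'|^\alpha. \tag{2.3}$$

Since $\|\rho\cdot v\|_\infty\le C|v|$, we can choose $L$ so that the Hessian of $U_x$ in $(y_1,\dots,y_m)$ is $L$-Lipschitz in these variables for every $m$. We also choose $L$ so that $M$ is $L$-Lipschitz in $z$.

For $z\in\mathcal Z_{\rm ad}$, the functions $\theta(z,\xi)$ are bounded in $C^\alpha(\overline D)$ and equal $\psi<0$ on $\partial D$. Moreover, $|M-\max\psi|\le\|u\|_\infty$. Hence there is $t_0\in(0,1]$ such that, with $D_0\triangleq\{x\in D:\operatorname{dist}(x,\partial D)\ge t_0\}$,

$$|M|\le t_0\quad\Longrightarrow\quad\|u\|_\infty\ge t_0\ \text{ and all maximizers of }\theta\text{ lie in }D_0. \tag{2.4}$$

If $M>t$ with $t\in(0,1]$, then $\theta\ge t/2$ on a ball of radius $ct^{1/\alpha}$, which cannot meet $\partial D$. Together with $\varphi(t)\le Ct_+^2$, this gives

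$$c\,t^{q+n/\alpha}\,\mathbb P(M>t)\le\Phi(z)\le C\,\mathbb E[M_+^2]\le C\,V(z). \tag{2.5}$$

In particular, $\Phi(z)=0$ if and only if $V(z)=0$.

## 3 The Penalty and the Violation Probability

### 3.1 Curvature of Point Values with Respect to the Coefficient

Define
$$\mathcal K\triangleq\{(a,g,x)\in\mathcal A\times\mathcal G\times D_0:\|u(a,g)\|_\infty\ge t_0\}.$$
For $(a,g,x)\in\mathcal K$, let $H(b)\triangleq D_a^2u(a,g)[b,b](x)$. By Lemma 1, these quadratic forms on $C(\overline D)$ are uniformly bounded.

We use the following form of unique continuation [10]; see also [4]. *If $\kappa$ is Lipschitz and uniformly positive on a connected open set, then every nonconstant $H^1_{\rm loc}$ solution of $\nabla\cdot(\kappa\nabla G)=0$ there has $\nabla G\ne0$ a.e.*

**Lemma 2** *For each $K\in\mathbb N$ and $(a,g,x)\in\mathcal K$, there are $b_1,\dots,b_K\in C_c^\infty(D)$ such that*

$$\Big|H\Big(\sum_{l=1}^Kh_lb_l\Big)\Big|\ge c|h|^2\quad\forall h\in\mathbb R^K,\qquad\|b_l\|_{C^\nu}\le C_\nu K^{2\nu}\quad\forall\nu\in\mathbb N\cup\{0\}.$$

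*The constants do not depend on $K$ or $(a,g,x)$. For each $K$, finitely many tuples $(b_1,\dots,b_K)$ suffice for all of $\mathcal K$.*

*Proof* *Step 1: A formula for $H$.* Let $G\in W_0^{1,s'}(D)$ represent the functional $\phi\mapsto(A_a^{-1}\phi)(x)$ on $W^{-1,s}(D)$. Write $u=u(a,g)$, and evaluate $\Lambda'$ and $\Lambda''$ at $a$. Differentiating $A_au=g$ twice gives

$$H(b)=-2\int_D\Lambda' b\,\nabla w\cdot\nabla G-\int_D\Lambda''b^2\,\nabla u\cdot\nabla G, \tag{3.1}$$

where $w\in X$ solves

$$\int_D\kappa\nabla w\cdot\nabla\phi=-\int_D\Lambda'b\,\nabla u\cdot\nabla\phi\qquad\forall\phi\in H_0^1(D). \tag{3.2}$$

Interior regularity [13, Thm. 8.8] bounds $u$ in $H^2$ on compact subsets of $D$. It also bounds $G$ in $H^2$ on compact subsets of $D\setminus\{x\}$. To see this, note that $G$ is the limit in $W_0^{1,s'}(D)$, as $\eta\downarrow0$, of $A_a^{-1}(\mathbf 1_{B_\eta(x)}/|B_\eta(x)|)$. These functions are uniformly bounded in $L^2(D)$ and solve the homogeneous equation outside $B_\eta(x)$. Caccioppoli's inequality and the same theorem therefore apply. All bounds depend only on the data and on the distance of the compact set from $\partial D\cup\{x\}$.

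*Step 2: A nonvanishing symbol.* For a unit vector $\omega\in\mathbb R^n$, set

$$\sigma_\omega\triangleq\frac{2(\Lambda')^2}{\kappa}(\omega\cdot\nabla u)(\omega\cdot\nabla G)-\Lambda''\,\nabla u\cdot\nabla G\in L^1(D).$$

We claim that $\int_D\chi^2\sigma_\omega\ne0$ for some $\omega$ and some $\chi\in C_c^\infty(D\setminus\{x\})$.

Suppose not. Using a countable dense set of directions, we find that at almost every point $\sigma_\omega=0$ for all $\omega$. Since $n\ge2$, we may take $\omega\perp\nabla u$, which shows that the second term of $\sigma_\omega$ vanishes. Hence $(\omega\cdot\nabla u)(\omega\cdot\nabla G)=0$ for all $\omega$, so one of the two gradients is zero. But $G$ is a nonconstant solution of the homogeneous equation on the connected set $D\setminus\{x\}$, so $\nabla G\neq0$ a.e. Thus $u=0$, contrary to the definition of $\mathcal K$.

Give $\mathcal G$ the weak topology. The map $(a,g,x)\mapsto(u,G)\in X\times W_0^{1,s'}(D)$ is continuous. Consequently, $\mathcal K$ is compact and $\int_D\chi^2\sigma_\omega$ is continuous on it. There are therefore finitely many pairs $(\chi,\omega)$ such that each point of $\mathcal K$ satisfies, for one of them,

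$$\Big|\int_D\chi^2\sigma_\omega\Big|\ge c,\qquad\operatorname{dist}(x,\operatorname{supp}\chi)\ge c. \tag{3.3}$$

*Step 3: Laminates.* Fix such a pair. For $h\in\mathbb R^K$, let

$$\Theta(t)\triangleq\sum_{l=1}^Kh_l\cos(lt),\qquad\Theta_1(t)\triangleq\sum_{l=1}^K\frac{h_l}{l}\sin(lt).$$

Both are bounded by $\sqrt K|h|$. Below they are evaluated at $\lambda\,\omega\cdot x'$, where $x'$ is the integration variable and $\lambda\ge1$. Put

$$b\triangleq\chi\Theta,\qquad v\triangleq\chi\Lambda'\nabla u,\qquad v^\perp\triangleq v-(v\cdot\omega)\omega,\qquad w_0\triangleq-\frac{\Theta_1}{\lambda}\,\frac{v\cdot\omega}{\kappa}.$$

The field $v$ has compact support and $\|v\|_{H^1}\le C$, so $w_0\in H_0^1(D)$. For $\phi\in C_c^\infty(D)$, equation (3.2) gives

$$\int_D\kappa\nabla(w-w_0)\cdot\nabla\phi=-\int_D\Theta\,v^\perp\cdot\nabla\phi+\frac1\lambda\int_D\Theta_1\kappa\,\nabla\Big(\frac{v\cdot\omega}\kappa\Big)\cdot\nabla\phi.$$

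We have $\Theta=\lambda^{-1}\partial_\omega\Theta_1$ and $v^\perp\cdot\nabla\Theta_1=0$. Two integrations by parts yield

$$\int_D\Theta\,v^\perp\cdot\nabla\phi=\frac1\lambda\int_D\Theta_1\big((\nabla\cdot v^\perp)\,\partial_\omega\phi-\partial_\omega v^\perp\cdot\nabla\phi\big).$$

It follows that $\|\nabla(w-w_0)\|_{L^2}\le C\sqrt K|h|/\lambda$, and hence

$$\big\|\nabla w+\kappa^{-1}\Theta\,(v\cdot\omega)\,\omega\big\|_{L^2}\le C\sqrt K|h|/\lambda.$$

Since $\nabla G$ is bounded in $L^2(\operatorname{supp}\chi)$, substitution into (3.1) gives

$$\Big|H(b)-\int_D\Theta^2\chi^2\sigma_\omega\Big|\le CK|h|^2/\lambda.$$

The periodic function $\Theta^2-|h|^2/2$ has mean zero, so it has an antiderivative bounded by $CK|h|^2$. By Step 1, $\|\chi^2\sigma_\omega\|_{W^{1,1}}\le C$. One more integration by parts shows that

$$\Big|H(b)-\frac{|h|^2}2\int_D\chi^2\sigma_\omega\Big|\le CK|h|^2/\lambda.$$

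Take $\lambda$ to be a sufficiently large fixed multiple of $K$. By (3.3), the functions $b_l(x')=\chi(x')\cos(l\lambda\,\omega\cdot x')$ have all the stated properties. ∎

Next we express this curvature in terms of the random variables.

**Lemma 3** *Let the modes be complete. For each $k\in\mathbb N$, there are $m\ge2k$ and $\mu\in(0,1]$ with the following property. Whenever $(a_y,g,x)\in\mathcal K$, the Hessian $\mathbf H(y)$ of $U_x$ in $(y_1,\dots,y_m)$ satisfies*
$$|v^\top\mathbf H(y)v|\ge\mu|v|^2$$
*on some $2k$-dimensional subspace of $\mathbb R^m$. If the modes are algebraically complete, there is $\gamma_0\geq1$ such that one can take $m,\mu^{-1}\le k^{\gamma_0}$ for all $k\ge2$.*

*Proof* Apply Lemma 2 with $K=2k$, and let $\delta\in(0,1)$. Choose $m$ and $v_l\in\mathbb R^m$ with $\|b_l-\rho\cdot v_l\|_\infty\le\delta/K$. Set $Th\triangleq\sum_lh_lv_l$ and $b\triangleq\sum_lh_lb_l$. Then

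$$\|b\|_\infty\le C\sqrt K|h|,\qquad\|b-\rho\cdot Th\|_\infty\le\delta|h|/\sqrt K,$$

so $|H(b)-H(\rho\cdot Th)|\le C\delta|h|^2$. For a small fixed $\delta$, we obtain

$$|(Th)^\top\mathbf H(y)Th|=|H(\rho\cdot Th)|\ge c|h|^2.$$

Thus $T$ is injective, and the claim holds on its range with $\mu=\min\{1,c\|T\|^{-2}\}$. Only finitely many tuples $(b_l)$ occur, so $m$ and $\mu$ can be chosen uniformly on $\mathcal K$.

Under (2.2), it suffices to take $m=\lceil CK^{\nu(2\nu+1)}\rceil$, and then $\|T\|\le Cm^\nu K^{2\nu+1/2}$. ∎

### 3.2 Preparatory Probability Estimates

In this subsection the modes are complete, and $k,m,\mu$ are as in Lemma 3. We first show that the gradient of $U_x$ is rarely small, even after $k$ of its entries are discarded.

**Lemma 4** *Let $g\in\mathcal G$, $x\in D_0$, $\tau>0$, and let $S\subset\{1,\dots,m\}$ have $k$ elements. Then*

$$\mathbb P\big(\|u(a_{\boldsymbol y},g)\|_\infty\ge t_0,\ |\partial_iU_x(\boldsymbol y)|\le\tau\ \ \forall i\in\{1,\dots,m\}\setminus S\big)\le\Big(\frac{Cm^3\tau}{\mu^2}\Big)^k.$$

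*Proof* Condition on $(\boldsymbol y_i)_{i>m}$, and let $E\subset[-1,1]^m$ denote the event. Partition $[-1,1]^m$ into congruent cubes of side $\delta\in[\delta_0/2,\delta_0]$, where $\delta_0\triangleq\mu/(2Lm^{3/2})$. It suffices to prove the bound conditionally on each cube $Q$ that contains a point $y^\circ\in E$.

In the subspace given by Lemma 3 at $y^\circ$, the vectors vanishing on $S$ form a space of dimension at least $k$. Let the rows of $\Pi\in\mathbb R^{k\times m}$ be orthonormal vectors in this space. Then $W\triangleq\Pi\mathbf H(y^\circ)$ satisfies $|W^\top h|\ge\mu|h|$ for all $h\in\mathbb R^k$.

Following the maximal-volume principle [14], choose a set $I$ of $k$ columns that maximizes $|\det W_I|$. By Cramer's rule, $W=W_IZ$, where all entries of $Z$ have modulus at most one. Hence $\|Z\|\le m$, and the smallest singular value of $W_I$ is at least $\mu/m$.

Suppose that $y,y'\in E\cap Q$ differ only in the coordinates in $I$. The columns of $\Pi$ indexed by $S$ vanish, and $\mathbf H$ is $L$-Lipschitz. Therefore

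$$2\sqrt m\,\tau\ge\big|\Pi\big(\nabla_yU_x(y)-\nabla_yU_x(y')\big)\big|\ge\Big(\frac\mu m-L\sqrt m\,\delta\Big)|y-y'|\ge\frac\mu{2m}|y-y'|.$$

Once the coordinates outside $I$ are fixed, $E\cap Q$ thus lies in a $k$-dimensional cube of side $4m^{3/2}\tau/\mu$. Conditionally on $Q$, the coordinates are independent with densities at most $R^2/\delta$. The conditional probability of $E$ is consequently at most

$$\Big(\frac{4R^2m^{3/2}\tau}{\mu\delta}\Big)^k\le\Big(\frac{16LR^2m^3\tau}{\mu^2}\Big)^k.\qquad∎$$

The next result is the central estimate. It bounds the probability of coming close to the obstacle by the probability of crossing it by a definite amount.

**Proposition 1** *Let $z\in\mathcal Z_{\rm ad}$, $\tau\in(0,t_0]$ and $t\triangleq\tau^2/(10L)$. Then $M=M(z,\boldsymbol\xi)$ satisfies*

$$\mathbb P(M\ge-t)\le\frac{Cm}\tau\,\mathbb P(M>t)+\tau^{-n/\alpha}\Big(\frac{Cm^4\tau}{\mu^2}\Big)^k. \tag{3.4}$$

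*Proof* Condition on $\boldsymbol\zeta$, which fixes $g\in\mathcal G$. Call an index $i\le m$ *blocked* if $|y_i|>1-\tau$. Consider the following events.

- $E'$: at least $k$ indices are blocked.
- $E''$: $\|u\|_\infty\ge t_0$, and there are $x\in D_0$ and a $k$-element set $S\subset\{1,\dots,m\}$ such that $|\partial_iU_x|\le\tau$ for all $i\le m$ outside $S$.
- $E_i$, for $i\le m$: the index $i$ is not blocked, and some $x\in D_0$ has $\theta(x)\ge-t$ and $|\partial_iU_x|\ge\tau$.

Applying (2.4) and taking $x$ to be a maximizer of $\theta$, we see that these events cover $\{|M|\le t\}$.

Independence gives $\mathbb P(E')\le(2Rm\tau)^k$. For $E''$, take a net in $D_0$ of mesh $(\tau/L)^{1/\alpha}$ with at most $C\tau^{-n/\alpha}$ points. By (2.3), we may replace $x$ by a net point if we replace $\tau$ by $2\tau$. Lemma 4 and a union bound give

$$\mathbb P(E'')\le C\tau^{-n/\alpha}m^k(Cm^3\tau/\mu^2)^k.$$

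Now let $y\in E_i$, with $x$ as in the definition of $E_i$. Move $y_i$ by a distance $h\in[\tau/(2L),\tau/L]$ in the direction that decreases $U_x$. Since $i$ is not blocked, the new point lies in $Y$. By (2.3), $\theta(x)$ increases by at least

$$\tau h-Lh^2/2\ge\tau h/2\ge\tau^2/(4L)>2t.$$

Thus, on every line parallel to the $i$th axis that meets $E_i$, the event $\{M>t\}$ has conditional probability at least $\tau/(2LR)$. Fubini's theorem gives

$$\mathbb P(E_i)\le(2LR/\tau)\,\mathbb P(M>t).$$

Summing these bounds, adding $\mathbb P(M>t)$, and integrating over $\boldsymbol\zeta$ proves (3.4). ∎

**Corollary 1** *If the modes are algebraically complete, there are $\gamma\ge1$ and $k_0\in\mathbb N$ such that, for all integers $k\ge k_0$ and all $z\in\mathcal Z_{\rm ad}$,*

$$\mathbb P(M\ge-k^{-\gamma})\le k^\gamma\,\mathbb P(M>k^{-\gamma})+e^{-k}. \tag{3.5}$$

*Consequently, with $\beta\triangleq\gamma(1+q+n/\alpha)$,*

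$$V(z)\le Ck^\beta\,\Phi(z)+e^{-k}. \tag{3.6}$$

*Proof* Take $\tau=k^{-6\gamma_0-1}$ and $\gamma=12\gamma_0+3$. The last term of (3.4) is at most $\tau^{-n/\alpha}(C/k)^k$. For large $k$, this is at most $e^{-k}$, and also $\tau\le t_0$, $t\ge k^{-\gamma}$ and $Cm/\tau\le k^\gamma$. This proves (3.5), and (2.5) then gives (3.6). ∎

### 3.3 Main Comparison Argument

**Theorem 1** *Let Assumption 1 hold.*

1. *If the modes are complete, then for every $\eta>0$ there is $c_\eta>0$ such that*
$$c_\eta V(z)^{1+\eta}\le\Phi(z)\le CV(z)\qquad\forall z\in\mathcal Z_{\rm ad}.$$
2. *If the modes are algebraically complete, then*
$$c\,\frac{V(z)}{\log^\beta(e/V(z))}\le\Phi(z)\le CV(z)\qquad\forall z\in\mathcal Z_{\rm ad},$$
*where the left-hand side is zero when $V(z)=0$.*

*Proof* The upper bounds are contained in (2.5). Assume $V=V(z)>0$.

For part 1, fix $k>n/\alpha$. By (3.4) and (2.5),

$$V\le C_k\tau^{-1-2q-2n/\alpha}\,\Phi(z)+C_k\tau^{k-n/\alpha}\qquad\forall\tau\in(0,t_0].$$

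Choose $\tau=c_kV^{1/(k-n/\alpha)}$, with $c_k\le t_0$ so small that the last term is at most $V/2$. This gives the lower bound with $\eta=(1+2q+2n/\alpha)/(k-n/\alpha)$, which tends to zero as $k\to\infty$.

For part 2, take $k=\max\{k_0,\lceil\log(2/V)\rceil\}$ in (3.6). ∎

*Remark 1* The condition $\max\psi\ne0$ cannot be dropped. Suppose that $\max\psi=0$, $f=0$, $B$ is the identity, and $z\equiv-t$ with $t>0$. Then $u<0$ in $D$ by the strong maximum principle. Hence $V(z)=1$, whereas $\Phi(z)\le Ct^2$.

### 3.4 Sharpness

We now show that both the logarithm and the infinite dimension of the noise are needed.

**Proposition 2** *Let Assumption 1 hold, with $f$ and $B$ deterministic.*

1. *If $\|\rho_i\|_\infty\le Ci^{-r}$ with $r>1$, then*
$$\Phi(z)\le C\,\frac{V(z)}{\log^{2r}(e/V(z))}\qquad\forall z\in\mathcal Z_{\rm ad}.$$
2. *Suppose that $\rho_i=0$ for $i>d$, where $d\ge1$, and that $\mathcal Z_{\rm ad}$ contains a control with $V=0$ and one with $V>0$. Then there are $z_t\in\mathcal Z_{\rm ad}$ with $0<\Phi(z_t)\to0$ as $t\downarrow0$ and*
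$$V(z_t)\ge c\,\Phi(z_t)^{d/(d+2)}.$$

*Proof* For part 1, write $\operatorname{Ent}(h)\triangleq\mathbb E[h\log h]-\mathbb E[h]\log\mathbb E[h]$. A nonnegative Lipschitz function $h$ of the single variable $\boldsymbol y_i$ satisfies $\sup h\le\mathbb E[h]+R\,\mathbb E|h'|$. Also, $\log(1+t)\le\log(1/\lambda)+\lambda t$ for $t\ge0$ and $\lambda\in(0,1]$. Therefore

$$\operatorname{Ent}(h)\le\mathbb E[h]\log\frac{\sup h}{\mathbb E[h]}\le\log(1/\lambda)\,\mathbb E[h]+\lambda R\,\mathbb E|h'|. \tag{3.7}$$

By (2.5), we may assume that $V(z)>0$ and $\ell\triangleq\log(1/V(z))\ge2r$. Set $k\triangleq\lfloor\ell/(2r)\rfloor$ and $\lambda_i\triangleq\min\{1,(i/k)^r\}$. Then

$$\sum_i\log(1/\lambda_i)\le rk\le\ell/2,\qquad\sum_i\lambda_ii^{-r}\le C\ell^{1-r}.$$

On a finite product space, the entropy is at most the sum of the expected one-variable entropies [20, Prop. 5.6]. Apply this to $M_+^2$ with all but the first $m$ coordinates set to zero, and use (3.7) with $\lambda=\lambda_i$ in the $i$th coordinate. By (2.3), $|\partial_i(M_+^2)|\le Ci^{-r}M_+$ a.e. As $m\to\infty$, uniform convergence yields

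$$\operatorname{Ent}(M_+^2)\le\tfrac\ell2\,\mathbb E[M_+^2]+C\ell^{1-r}\,\mathbb E[M_+].$$

Jensen's inequality on the event $\{M>0\}$ gives $\operatorname{Ent}(M_+^2)\ge\ell\,\mathbb E[M_+^2]$. Hence

$$\mathbb E[M_+^2]\le C\ell^{-r}\,\mathbb E[M_+]\le C\ell^{-r}\big(V(z)\,\mathbb E[M_+^2]\big)^{1/2},$$

and the claim follows from (2.5).

For part 2, note that $M(z,\cdot)$ is continuous on $Y$ and that $\boldsymbol y$ has full support. Thus $V(z)=0$ exactly when $\max_yM(z,y)\le0$. This maximum is continuous on the convex set $\mathcal Z_{\rm ad}$. For every small $t>0$, there is therefore $z_t\in\mathcal Z_{\rm ad}$ with $\max_yM(z_t,y)=t$.

By (2.3), $M(z_t,\cdot)>0$ whenever the first $d$ coordinates are within $ct$ of those of a maximizer. Hence $V(z_t)\ge ct^d$, and

$$0<\Phi(z_t)\le Ct^2V(z_t)\le CV(z_t)^{1+2/d}.\qquad∎$$

*Remark 2* The construction of $z_t$ does not need $d<\infty$. In the setting of part 1, suppose that the modes are algebraically complete and that controls with $V=0$ and with $V>0$ both exist. Then $0<V(z_t)\to0$ by Theorem 1. Any exponent for which (1.3) holds must therefore be at least $2r$.

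## 4 The Optimization Problem

From now on, the modes are algebraically complete and $\beta$ is as in Corollary 1.

### 4.1 Comparison of the Feasible Sets

**Corollary 2** *There are $c_1,c_2>0$ such that, for all sufficiently small $p>0$ and $\varepsilon(p)\triangleq c_1p/\log^\beta(1/p)$, the following inclusions hold in $\mathcal Z_{\rm ad}$:*

$$\Big\{V\le\frac{c_2\,p}{\log^\beta(1/p)}\Big\}\subset\{\Phi\le\varepsilon(p)\}\subset\{V\le p\}. \tag{4.1}$$

*Proof* For the second inclusion, use (3.6) with $k=\lceil\log(2/p)\rceil$ and choose $c_1$ small. The first follows from $\Phi\le CV$. ∎

### 4.2 Asymptotic Comparison of the Optimal Values

For an objective $j$, define

$$j_{\rm cc}(p)\triangleq\inf_{z\in\mathcal Z_{\rm ad}}\{j(z):V(z)\le p\},\qquad j_{\rm opt}(\varepsilon)\triangleq\inf_{z\in\mathcal Z_{\rm ad}}\{j(z):\Phi(z)\le\varepsilon\}.$$

Let $j_{\rm opt}\triangleq j_{\rm cc}(0)$ be the value under the almost sure constraint, and let $j_{\min}\triangleq\inf_{\mathcal Z_{\rm ad}}j$.

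**Assumption 2** *The function $j:\mathcal Z\to\mathbb R$ is convex and continuous. The almost sure constraint is feasible and binding, that is, $j_{\min}<j_{\rm opt}<\infty$.*

By (4.1), for small $p$,

$$j_{\rm cc}(p)\le j_{\rm opt}(\varepsilon(p))\le j_{\rm cc}\big(c_2p/\log^\beta(1/p)\big). \tag{4.2}$$

To go further, we quantify the gain from accepting slightly more risk.

**Lemma 5** *Under Assumptions 1 and 2, there is $p_1>0$ such that, for $p\in[0,p_1]$ and all integers $k\ge k_0$,*

$$j_{\rm cc}(k^\gamma p+e^{-k})\le j_{\rm cc}(p)-ck^{-\gamma}.$$

*Proof* The set $\mathcal Z_{\rm ad}$ is weakly compact, and $j$ and $\Phi$ are weakly lower semicontinuous. Since $\Phi\le CV$, every weak cluster point of a sequence with $V\to0$ has $\Phi=0$. Thus $j_{\rm cc}(p)\to j_{\rm opt}$ as $p\downarrow0$. Choose $p_1>0$ with $j_{\rm cc}(p_1)\ge(j_{\rm opt}+j_{\min})/2$.

Let $z_{\min}$ minimize $j$ on $\mathcal Z_{\rm ad}$, and let $z\in\mathcal Z_{\rm ad}$ satisfy $V(z)\le p\le p_1$. Put $z'\triangleq(1-\lambda)z+\lambda z_{\min}$, where $\lambda\triangleq k^{-\gamma}/(1+L\operatorname{diam}\mathcal Z_{\rm ad})$. Then $M(z',\xi)\le M(z,\xi)+k^{-\gamma}$, so (3.5) gives $V(z')\le k^\gamma p+e^{-k}$. Convexity gives

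$$j(z')\le j(z)-\lambda(j_{\rm opt}-j_{\min})/2.$$

Take the infimum over $z$. ∎

Accepting risk $p$ saves $j_{\rm opt}-j_{\rm cc}(p)$ relative to the almost sure constraint. The fraction of this saving forfeited by the relaxation is

$$\operatorname{Loss}(p)\triangleq\frac{j_{\rm opt}(\varepsilon(p))-j_{\rm cc}(p)}{j_{\rm opt}-j_{\rm cc}(p)}.$$

For small $p>0$, Lemma 5 and (4.2) show that it is well defined and lies in $[0,1]$. On average over risk levels, it tends to zero.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let the modes be algebraically complete. For all sufficiently large $T$,*

$$\frac1T\int_T^{2T}\operatorname{Loss}(e^{-\ell})\,d\ell\le C\,\frac{\log^2T}{T}.$$

*Proof* The function $h(\ell)\triangleq-\log(j_{\rm opt}-j_{\rm cc}(e^{-\ell}))$ is nondecreasing and bounded below. Lemma 5, with $p=0$ and $k=\lceil\ell\rceil$, gives $h(\ell)\le C\log\ell$ for large $\ell$.

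Put $\Delta\triangleq\beta\log(2T)+|\log c_2|$. For $\ell\in[T,2T]$, inequality (4.2) implies

$$\operatorname{Loss}(e^{-\ell})\le1-e^{h(\ell)-h(\ell+\Delta)}\le h(\ell+\Delta)-h(\ell).$$

The integral of the right-hand side over $[T,2T]$ equals

$$\int_{2T}^{2T+\Delta}h-\int_T^{T+\Delta}h\le\Delta\big(h(2T+\Delta)-h(T)\big)\le C\log^2T.\qquad∎$$

## 5 The Algorithm

Inequality (3.6) can be averaged over a random control. It therefore converts any bound on $\mathbb E[\Phi]$ into a bound on the violation probability. This applies to the online method of [18], whose guarantee is at best $\mathbb E[\Phi(\bar z_N)]\le\varepsilon+O(N^{-1/2})$, with a constant depending on $\varepsilon$. For strongly convex objectives, a prescribed penalty weight gives a faster rate.

**Assumption 3** *The objective $j(z)=\mathbb E[J(z,\boldsymbol\xi)]$ is differentiable and $\vartheta$-strongly convex. On $\mathcal Z_{\rm ad}$, we have $\nabla j(z)=\mathbb E[\nabla_zJ(z,\boldsymbol\xi)]$ and $\|\nabla_zJ(z,\xi)\|\le D_1$ for all $\xi$.*

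This holds for tracking-type objectives with a quadratic control cost.

Let $\xi_1,\xi_2,\dots$ be independent copies of $\boldsymbol\xi$, and set $F_t(z)\triangleq F(\theta(z,\xi_t))$. These functions are convex and nonnegative on $\mathcal Z$, and their gradients have a common Lipschitz constant $L_1>0$. Evaluating $F_t\ge0$ at $z-\nabla F_t(z)/L_1$ gives

$$\|\nabla F_t(z)\|^2\le2L_1F_t(z). \tag{5.1}$$

Starting from $z_1\in\mathcal Z_{\rm ad}$, and with $P_{\mathcal Z_{\rm ad}}$ the projection onto $\mathcal Z_{\rm ad}$, iterate

$$z_{t+1}=P_{\mathcal Z_{\rm ad}}\Big(z_t-\frac2{\vartheta(t+1)}\nabla_zJ(z_t,\xi_t)-\frac1{4L_1}\nabla F_t(z_t)\Big). \tag{5.2}$$

The output is $\bar z_N\triangleq\frac2{N(N+1)}\sum_{t=1}^Nt\,z_t$. For objectives defined through the state and the control, each step needs one state solve and one adjoint solve.

The iteration is of a known type; compare random feasibility steps [21] and increasing penalties [8]. The step sizes and averaging are those of [19]. What is new is the guarantee in terms of $V$ and $j_{\rm cc}$.

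**Theorem 3** *Let Assumptions 1–3 hold, and let the modes be algebraically complete. For all sufficiently large $N$,*

$$\mathbb E[V(\bar z_N)]\le C\,\frac{\log^\beta N}N,\qquad\mathbb E[j(\bar z_N)]\le j_{\rm cc}\Big(\frac1{N\log^\beta N}\Big).$$

*Proof* Fix $z\in\mathcal Z_{\rm ad}$. Let $e_t\triangleq\mathbb E\|z_t-z\|^2$ and $\eta_t\triangleq2/(\vartheta(t+1))$. By (5.1), the squared length of the step before projection is at most $2\eta_t^2D_1^2+F_t(z_t)/(4L_1)$. Nonexpansiveness of the projection, convexity of $F_t$, and strong convexity of $j$ give

$$e_{t+1}\le\frac{t-1}{t+1}e_t-2\eta_t\,\mathbb E[j(z_t)-j(z)]-\frac{\mathbb E[\Phi(z_t)]}{4L_1}+\frac{\Phi(z)}{2L_1}+2\eta_t^2D_1^2.$$

Multiply by $t(t+1)$ and sum. With $\Sigma_N\triangleq\sum_{t\le N}t(t+1)\,\mathbb E[\Phi(z_t)]$, we obtain, for every $N$,

$$\frac4\vartheta\sum_{t=1}^Nt\,\mathbb E[j(z_t)-j(z)]+\frac{\Sigma_N}{4L_1}\le CN^3\Phi(z)+CN. \tag{5.3}$$

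First choose $z$ with $\Phi(z)=0$. Since $j$ is bounded on $\mathcal Z_{\rm ad}$, we get $\Sigma_N\le CN^2$ for every $N$. Summation by parts gives

$$\sum_{t=1}^Nt\,\mathbb E[\Phi(z_t)]=\frac{\Sigma_N}{N+1}+\sum_{t<N}\frac{\Sigma_t}{(t+1)(t+2)}\le CN.$$

By convexity, $\mathbb E[\Phi(\bar z_N)]\le C/N$. The first claim follows from (3.6) with $k\triangleq\lceil2\log N\rceil$.

For arbitrary $z\in\mathcal Z_{\rm ad}$, inequality (5.3) and $\Phi\le CV$ imply

$$\mathbb E[j(\bar z_N)]\le j(z)+C\big(NV(z)+1/N\big).$$

Let $p\triangleq1/(N\log^\beta N)$ and $p'\triangleq k^\gamma p+e^{-k}$. Take the infimum over $z$ with $V(z)\le p'$, and apply Lemma 5:

$$\mathbb E[j(\bar z_N)]\le j_{\rm cc}(p)-ck^{-\gamma}+C\big(k^{\gamma-\beta}+1/N\big).$$

Since $\beta>2\gamma$, the right-hand side is at most $j_{\rm cc}(p)$ for large $N$. ∎

*Remark 3* Expected risk $p$ is thus reached after $O(p^{-1}\log^\beta(1/p))$ steps. Up to logarithms, this is the number of independent samples needed to observe one violation by a given control of risk $p$.

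## 6 Conclusion and Outlook

Under Assumption 1 and algebraic completeness of the modes, the expected penalty of [18] determines the joint violation probability up to logarithms. The convex relaxation then approximates the chance-constrained feasible set from both sides. Under Assumptions 2 and 3, a single-sample gradient method attains the corresponding guarantees in expectation.

These results are asymptotic. The constants depend on the compactness argument in Lemma 2, and the exponent $\beta$ from Corollary 1 is far above the lower bound in Remark 2. Computable constants and the optimal exponent remain to be found. Advection, mixed boundary conditions and discontinuous obstacles, which occur in the numerical example of [18], are not covered here.
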